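# A Short Proof of Optimal Integer Delay Budgeting on Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A delay budget is extra time granted to a component of a design without violating the timing constraint. Bozorgzadeh, Ghiasi, Takahashi and Sarrafzadeh showed that, for integer delays and an integer timing constraint, an optimal fractional budget assignment on a directed acyclic graph can be converted in polynomial time into an integer assignment with the same total. We prove their theorem with one formula: a node with arrival time $a$ and budget $b$ receives the new budget $\lfloor a\rfloor-\lfloor a-b\rfloor$. The proof takes two short paragraphs and uses no total unimodularity, duality, network flows or iteration. Given an exact optimal solution of the linear program, the conversion takes $O(|V|)$ arithmetic and floor operations, or $O(|V|+|E|)$ if only the budgets are supplied. The same proof covers weighted objectives and integer lower and upper bounds on the budgets.

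## 1 Introduction

In a design that meets its timing constraint, many components are faster than they need to be. The spare time can be handed out as *delay budgets* and traded for other gains, such as smaller gates, lower power, or more freedom in placement. The design is modeled as a directed acyclic graph (DAG), and the nodes on a common path compete for the same spare time. Maximizing the total budget is a linear program (LP). Since delays are often counted in clock cycles or library units, integer budgets are wanted.

Early methods include the zero-slack algorithm [2] and algorithms based on independent sets [3]. We know of three proofs in the budgeting literature that the integer problem has the same optimum as the LP:

- **Budget re-assignment.** Bozorgzadeh et al. [1] start from an LP optimum and repeatedly exchange fractional budget between parent and child sets in an auxiliary graph. Their main theorem (Theorem 5 of [1]) states that this produces an integer solution of equal value in polynomial time. The best bound they give is $O(|V|^2)$. The proof takes more than a dozen lemmas.
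- **Network flow.** Ghiasi et al. [4] treat budgeting as the dual of a minimum-cost flow problem, as Fulkerson [6] did for project scheduling. This route rests on LP duality and on the existence of integer optimal node potentials.
- **Total unimodularity.** Jiang et al. [5] use a formulation with a totally unimodular constraint matrix. This is the shortest of the three routes. It needs a statement about all subdeterminants of the matrix, and the Hoffman–Kruskal theorem [7] to conclude that vertices are integral. Converting a given fractional optimum requires a further step.

In this paper we show that one rounding is enough. As noted in [1], rounding the budgets does not preserve optimality. We regard each budget as a time interval and round down its two endpoints. Feasibility follows because the floor function is monotone, and optimality follows because tight constraints stay tight. Like the last two routes, we write the constraints as differences of times. Everything those routes do after that rewriting is replaced by the two observations just made, which also give the algorithm.

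The ingredients are classical. That a common rounding of time points preserves integer bounds on their differences is the basis of the digitization technique of Henzinger, Manna and Pnueli [8]. Our optimality step is the standard argument that a linear objective is constant on the smallest face containing an optimal point. Bertsimas, Teo and Vohra [9] prove integrality of the minimum cut polyhedron, among others, by averaging over a random rounding threshold. For general systems of difference constraints, optimality of the floor is implicit in Murota's theory of L-convexity [10], and we do not claim that principle as new. Our contribution is a direct proof of the theorem of [1], with a closed-form linear-time conversion. It needs no averaging and invokes none of these results.

Section 2 states the problem. Section 3 defines the re-assignment, and Section 4 proves that it preserves optimality. Section 5 treats weights and bounds, Section 6 gives an example, and Section 7 concludes.

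## 2 LP Formulation of Delay Budgeting

Let $G=(V,E)$ be a DAG, and write $e_{ij}$ for an edge from $v_i$ to $v_j$. The sources of $G$ are the primary inputs ($PI$) and its sinks are the primary outputs ($PO$). Each node $v_i$ has an integer delay $d_i\ge 0$, and the timing constraint $T$ is an integer. The variables are the arrival time $a_i$ at the output of $v_i$ and the budget $b_i$ of $v_i$.

**Delay budgeting LP:** Maximize $f(b)=\sum_{v_i\in V}b_i$ subject to

$$a_j\ge a_i+b_j+d_j\qquad \forall e_{ij}\in E, \tag{1}$$

$$a_i\le T\qquad \forall v_i\in PO, \tag{2}$$

$$a_i=d_i+b_i\qquad \forall v_i\in PI, \tag{3}$$

$$b_i\ge 0\qquad \forall v_i\in V. \tag{4}$$

The *integer delay budgeting problem* also requires every $b_i$ to be an integer. A constraint is *tight* at a solution if it holds there with equality.

**Time points:** Put $c_i=a_i-b_i$, so that $b_i$ is the length of the interval $[c_i,a_i]$. The *time points* of $(a,b)$ are $0$, the $a_i$ and the $c_i$.

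**Difference constraint:** A *difference constraint* has the form $x\ge y+k$ or $x=y+k$, where $x$ and $y$ are time points and $k$ is an integer constant.

Constraints (1)–(4) are difference constraints. In order, they read

$$c_j\ge a_i+d_j,\qquad 0\ge a_i-T,\qquad c_i=0+d_i,\qquad a_i\ge c_i .$$

Constraint (3) says that the signals entering a primary input are ready at time $0$. The program displayed in [1] has $a_i=0$ in its place. The budget of a primary input must then be limited separately, for instance by $b_i=0$, that is, $a_i=c_i$. These are also difference constraints, so everything below holds under either convention.

## 3 Delay Budget Re-assignment by Rounding

**Floor re-assignment:** Given $(a,b)$, define the integer vectors $a'$ and $b'$ by

$$a_i'=\lfloor a_i\rfloor,\qquad b_i'=\lfloor a_i\rfloor-\lfloor a_i-b_i\rfloor\qquad \forall v_i\in V. \tag{5}$$

**Lemma 1** *Every difference constraint satisfied by $(a,b)$ is satisfied by $(a',b')$. If it is tight at $(a,b)$, it is tight at $(a',b')$.*

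**Proof:** Since $a_i'=\lfloor a_i\rfloor$, $a_i'-b_i'=\lfloor c_i\rfloor$ and $0=\lfloor 0\rfloor$, the re-assignment replaces every time point by its floor. For an integer $k$, the inequality $x\ge y+k$ implies $\lfloor x\rfloor\ge\lfloor y\rfloor+k$, and the equation $x=y+k$ implies $\lfloor x\rfloor=\lfloor y\rfloor+k$. ∎

## 4 Optimal Integer Solution

**Theorem 1** *Let the delays and $T$ be integers, and let $(a,b)$ be any optimal solution of the delay budgeting LP. Then $(a',b')$ is a feasible integer solution with $f(b')=f(b)$, and hence is optimal for the integer problem. It is computed from $(a,b)$ with two floors and two subtractions per node.*

**Proof:** By Lemma 1, $(a',b')$ is feasible, so $f(b')\le f(b)$. Now step from $(a,b)$ directly away from $(a',b')$, to the point

$$(a,b)+\varepsilon\,(a-a',\;b-b').$$

A constraint that is tight at $(a,b)$ is also tight at $(a',b')$ by Lemma 1, so it holds with equality for every $\varepsilon$. The finitely many other constraints hold strictly at $(a,b)$. The new point is therefore feasible for some $\varepsilon>0$, and optimality of $(a,b)$ gives

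$$f(b)+\varepsilon\,\bigl(f(b)-f(b')\bigr)\le f(b).$$

Thus $f(b')\ge f(b)$, and the two values are equal. The operation count is read off from (5). ∎

This proves the main theorem of [1], with $O(|V|)$ operations in place of $O(|V|^2)$. As in [1], taking an integer part counts as one operation. For rational input the bit complexity is polynomial as well.

If only the optimal budgets $b$ are supplied, we first compute arrival times in topological order, using the input constraint at the primary inputs and $a_j=d_j+b_j+\max_{e_{ij}\in E}a_i$ elsewhere. By induction along this order, these times are no larger than any arrival times that are feasible with $b$. They therefore satisfy (2), and Theorem 1 applies. The total cost is $O(|V|+|E|)$.

**Corollary 1** *If the delay budgeting LP has an optimal solution, then an optimal integer solution can be found in polynomial time.*

**Proof:** For a linear program with rational data that has an optimal solution, an exact rational optimal solution can be computed in polynomial time [11]. Apply (5) to it. ∎

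## 5 Extensions of Integer Delay Budgeting

Two extensions are considered in [1]: a weight on each node, and bounds on each budget.

**Extended LP:** Maximize $f(b)=\sum_{v_i\in V}w_ib_i$ subject to (1)–(4) and

$$l_i\le b_i\le u_i\qquad\forall v_i\in V. \tag{6}$$

The weights $w_i$ are real numbers of any sign. The bounds $l_i$ and $u_i$ are integers, and any of them may be absent.

**Theorem 2** *Theorem 1 holds for the extended LP with real weights and integer bounds. If the weights are rational, so does Corollary 1.*

**Proof:** The proof of Theorem 1 uses only that $f$ is linear and that the feasible set is given by finitely many difference constraints. The bounds (6) are the difference constraints $a_i\ge c_i+l_i$ and $c_i\ge a_i-u_i$. With rational weights, the proof of Corollary 1 is unchanged. ∎

Formula (5) does not depend on the weights or the bounds. As a result it also handles piecewise linear trade-off curves with integer breakpoints, such as arise in [5].

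**Corollary 2** *Replace the objective of the extended LP by $\sum_i g_i(b_i)$, where each $g_i$ is affine on every interval $[k,k+1]$ with $k$ an integer. If $(a,b)$ is a global maximizer, then so is $(a',b')$.*

**Proof:** Replace the bounds $l_i$ and $u_i$ by the constants $\lfloor b_i\rfloor$ and $\lceil b_i\rceil$. The new feasible set lies inside the old one and contains $(a,b)$, so $(a,b)$ is still optimal. On the new set the objective is linear up to an additive constant. By Theorem 2, $(a',b')$ lies in this set and has the same value as $(a,b)$. ∎

## 6 Application to an Example

Take six nodes of delay $1$ and let $T=5$. The edges form the paths $v_1\to v_3\to v_5$ and $v_2\to v_4\to v_6$, together with $v_2\to v_3$ and $v_4\to v_5$. Each of the two paths can carry a budget of at most $2$. The feasible fractional solution below has total $4$ and is therefore optimal.

| Node | $b_i$ | $[c_i,a_i]$ | $[\lfloor c_i\rfloor,\lfloor a_i\rfloor]$ | $b_i'$ |
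|---|---|---|---|---|
| $v_1$ | 0.7 | [1, 1.7] | [1, 1] | 0 |
| $v_2$ | 0.4 | [1, 1.4] | [1, 1] | 0 |
| $v_3$ | 0.6 | [2.7, 3.3] | [2, 3] | 1 |
| $v_4$ | 0.8 | [2.4, 3.2] | [2, 3] | 1 |
| $v_5$ | 0.7 | [4.3, 5] | [4, 5] | 1 |
| $v_6$ | 0.8 | [4.2, 5] | [4, 5] | 1 |
| Total | 4 | | | 4 |

Table 1: Floor re-assignment of an optimal fractional solution.

Rounding each budget down gives a total of $0$. Rounding each budget to the nearest integer gives the path $v_1\to v_3\to v_5$ a delay of $6>T$. Rounding the endpoints down meets the timing constraint and keeps the total at $4$.

## 7 Conclusion and Future Work

With integer timing data, any optimal fractional delay budgeting becomes an optimal integer one when its time points are rounded down. This proves the main theorem of [1] and both of its extensions, and reduces the conversion to a constant number of operations per node. The proof assumes an exact LP optimum. How best to apply the formula to the slightly infeasible output of a floating-point solver is a practical question that we have not studied.
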